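\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\card}{\mathrm{card}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\always}{\Box}
\newcommand{\eventu}{\Diamond}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\release}{\mathbin{\mathcal{R}}}
\newcommand{\ralways}{\mathord{\boxdot}}
\newcommand{\reventu}{\mathord{\ooalign{$\Diamond$\cr\hidewidth$\cdot$\hidewidth\cr}}}
\newcommand{\rnext}{\mathord{\odot}}
\newcommand{\runtil}{\mathbin{\dot{\mathcal{U}}}}
\newcommand{\rrelease}{\mathbin{\dot{\mathcal{R}}}}
\newcommand{\rimplies}{\Rrightarrow}
\newcommand{\frag}{\mathrm{rLTL}_{\backslash\{\rimplies\}}(\P)}
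\newcommand{\bigfrag}{\overline{\mathrm{rLTL}}_{\backslash\{\rimplies\}}(\P)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title[One chain per subformula]{One chain per subformula: a short proof of
efficient verification for a fragment of robust linear temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Anevlavis, Philippe, Neider, and Tabuada on robust linear
temporal logic (rLTL) states that, within a large fragment, a formula of length
$n$ with $\kappa$ always and release subformulae can be verified by four LTL
model-checking steps on automata with $\bigO(2^{n-\kappa}3^{\kappa})$ states. We
replace their construction of temporal testers by a rewriting of the release
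operator and a count of the states of the ordinary LTL tableau. This proves the
bound for the entire fragment when length counts occurrences of subformulae, as
it does in the original proof. When length counts distinct subformulae, as it
does in the original statement, our bound has an additional factor $3/2$ for each
subformula that contains always or release and occurs both under a negation and
under none. We show by an example that the original statement is false without
this factor, and that the constant $3/2$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A reactive system is verified against assumptions that its environment may later
break. Linear Temporal Logic (LTL) cannot say how gracefully the system then
degrades, because it treats all violations of a formula alike. Robust LTL (rLTL),
due to Tabuada and Neider~\cite{TN16}, grades violations by means of five truth
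values, each made of four bits. For instance, the bits of the robust formula
$\ralways p$ are the truth values of:
\begin{equation}
\label{eq:fourbits}
  \always p, \qquad \eventu\always p, \qquad \always\eventu p, \qquad \eventu p .
\end{equation}
The extra information has a price in verification. The automata of~\cite{TN16}
have $\bigO(5^{n})$ states for a formula of length $n$, against $\bigO(2^{n})$
for LTL. Anevlavis, Philippe, Neider, and Tabuada~\cite[Theorem~6.1]{APNT22}
lowered the bound to $\bigO(2^{n-\kappa}3^{\kappa})$ for a fragment that
restricts only the antecedents of nested implications. Here $\kappa$ is the
number of always and release subformulae.

To see where the number $3$ comes from, look at the second formula
in~\eqref{eq:fourbits}. A tableau for $\eventu\always p$ records the truth values
of two temporal subformulae, $\always p$ and $\eventu\always p$. The first implies
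the second, so only three of the four combinations are needed. Robust release
seems harder, since its third bit is $\eventu p\lor\always\eventu q$, which has
three temporal subformulae. However, its four bits can also be written as:
\begin{equation}
\label{eq:fourrelease}
  p\release q, \qquad \eventu\big(p\release(p\lor q)\big), \qquad
  p\release\eventu(p\lor q), \qquad \eventu(p\lor q).
\end{equation}
This is the pattern~\eqref{eq:fourbits} again, with $p\release(\cdot)$ in the
role of $\always$. After this rewriting, each rLTL subformula contributes to the
tableau one short chain of formulae, each implying the next. A chain of $k$
formulae admits at most $k+1$ combinations of truth values, and the bound is the
product of these numbers.

The count also shows that the statement in~\cite{APNT22} needs a correction.
Length is defined there as the number of \emph{distinct} subformulae, but the
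proof~\cite[Appendix~B]{APNT22} takes the length of a binary formula to be one
more than the sum of the lengths of its operands, and thus counts
\emph{occurrences}. Theorem~\ref{thm:main} treats both conventions at once. For
occurrences, it gives the bound $2^{n-\kappa}3^{\kappa}$ on the entire fragment.
For distinct subformulae, it gives $2^{n-\kappa}3^{\kappa}(3/2)^{\mu}$, where
$\mu$ counts the subformulae that contain always or release and occur both under
a negation and under none. The last factor cannot be dropped: by
Proposition~\ref{prop:lower}, the original statement fails for distinct
subformulae.

\subsection{From testers back to tableaux}
\label{subsec:litrev}

The closest work is~\cite{APNT22}, together with its precursor~\cite{APNT18},
which excludes release and nested implications. We know of no other proof of the
bound. The argument in~\cite{APNT22} composes temporal testers~\cite{KPR98,PZ08}
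and relies on recursive inequalities for the size of a composition, among them a
factor $3$ for $\eventu\always$. For release, it draws two further testers and
counts their states. One of these is designed by hand and requires its own proofs
of soundness and completeness. In contrast, we use one standard automaton and one
product. Testers, their composition, and the size recursions are not needed, and
\eqref{eq:fourrelease} takes the place of both drawn testers.

Several ingredients are inherited. The bit-by-bit translation into LTL goes back
to~\cite{TN16} and is also used in~\cite{MNS20,NWZ19}. From~\cite{APNT22} we take
the fragment, the classical treatment of implications with two-valued
antecedents, the splitting of an outermost implication into four checks, and the
first and last formulae in~\eqref{eq:fourrelease}. The second formula is a variant
of their $\eventu(\always q\lor p)$. The tableau is
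classical~\cite{LP85,VW86,BK08}, and implications between subformulae have long
been used to shrink automata for LTL~\cite{DGV99,Fri05}. The lower bound is a
fooling-set argument~\cite{Bir92,GS96}. What we add is the form of the two middle
formulae in~\eqref{eq:fourrelease}, the count by chains, and the sharp correction
factor. The facts we need about the translation and the tableau are proved below.

\subsection{Outline of the paper}
Sections~\ref{sec:prelims} and~\ref{sec:rltl} recall LTL, its tableau, and rLTL.
Section~\ref{sec:fragment} states and proves the upper bound.
Section~\ref{sec:case} studies a family of formulae on which it is tight, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}
We write $\B=\{0,1\}$, fix a finite set $\P$ of atomic propositions, and let
$\Sigma=2^{\P}$. A \emph{word} is a sequence
$\sigma=\sigma(0)\sigma(1)\dots\in\Sigma^\omega$, and $\sigma_{t..}$ is its suffix
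from position $t$. In $\B$, an empty supremum is $0$ and an empty infimum is $1$.
For a formula $\varphi$, let $\cl(\varphi)$ be the set of its subformulae, let
$|\varphi|=\card(\cl(\varphi))$, and let $\|\varphi\|$ be the number of
occurrences of subformulae, i.e., of nodes in its syntax tree.

\subsection{Review of LTL and its tableau}
LTL formulae are built from $\P$, $\true$, and $\false$ with $\neg$, $\land$,
$\lor$, $\Rightarrow$, $\Next$, $\until$, and $\release$. We abbreviate
$\true\until\beta$ by $\eventu\beta$ and $\false\release\beta$ by $\always\beta$.
The usual truth value of $\chi$ on $\sigma$ is denoted by $W(\sigma,\chi)\in\B$,
and $\chi$ \emph{holds at} $t$ if $W(\sigma_{t..},\chi)=1$. Thus
$\alpha\until\beta$ asks that $\beta$ hold at some $t$ and $\alpha$ at all $s<t$.
Dually, $\alpha\release\beta$ asks, for every $t$, that $\beta$ hold at $t$ or
$\alpha$ at some $s<t$. We write $\chi\models\chi'$ if
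$W(\sigma,\chi)\le W(\sigma,\chi')$ for all $\sigma$.

A \emph{Generalized B\"uchi Automaton} (GBA) $\A$ has a finite set $Q$ of states,
a set of initial states, transitions in $Q\times\Sigma\times Q$, and a family of
accepting subsets of $Q$. A run is \emph{accepting} if it visits every accepting
set infinitely often. The language $L(\A)$ consists of the words that have an
accepting run from an initial state. Systems are modeled by GBAs too. An
\emph{LTL model-checking step} decides whether all words of a system $\G$ satisfy
$\chi$, by testing $L(\G)\cap L(\A)=\emptyset$ for a GBA $\A$ that recognizes the
words violating $\chi$. As in~\cite{APNT22}, its cost is measured by the number of
states of $\A$.

Given $\chi$, the \emph{type} of a word $\sigma$ is the vector
$x\in\B^{\cl(\chi)}$ with entries $x_\psi=W(\sigma,\psi)$. The textbook
tableau~\cite[Section~5.2]{BK08} works on any set of states that includes the
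types.

\begin{lemma}[Tableau]
\label{lem:tableau}
Let $\chi$ be an LTL formula, and let $Q\subseteq\B^{\cl(\chi)}$ contain the type
of every word. The words violating $\chi$ are recognized by a GBA with state set
$Q$ and at most $|\chi|$ accepting sets.
\end{lemma}

\begin{proof}
A state $x$ is initial if $x_\chi=0$. A triple $(x,a,y)$ is a transition if $x$
respects the constants and Boolean connectives, agrees with $a$ on the atomic
propositions of $\chi$, and satisfies:
\[
  x_{\Next\alpha}=y_\alpha,\quad
  x_{\alpha\until\beta}=x_\beta\lor(x_\alpha\land y_{\alpha\until\beta}),\quad
  x_{\alpha\release\beta}=x_\beta\land(x_\alpha\lor y_{\alpha\release\beta})
\]
for all subformulae of these forms. Each subformula $\psi$ of the form
$\alpha\until\beta$ or $\alpha\release\beta$ has the accepting set
$\{x\in Q\mid x_\psi=x_\beta\}$. It suffices to show that, with no constraint on
the first state, the types of $\sigma_{0..},\sigma_{1..},\dots$ form the unique
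accepting run on $\sigma$. We argue for $\until$; the argument for $\release$
exchanges $0$ and $1$.

The types satisfy the transition rules. They form an accepting run because
$\alpha\until\beta$ agrees with $\beta$ wherever $\beta$ holds, and from some
point on if $\beta$ holds only finitely often. Conversely, let $x^0x^1\dots$ be an
accepting run on $\sigma$. We prove $x^t_\psi=W(\sigma_{t..},\psi)$ for all $t$ by
induction on $\psi$. Atoms, constants, connectives, and $\Next$ are immediate, so
let $\psi=\alpha\until\beta$. If $\psi$ holds at $t$, the transition rule carries
$x_\psi=1$ back to $t$ from the first position $t'\ge t$ at which $\beta$ holds.
If $x^t_\psi=1$, the rule keeps $x_\psi=x_\alpha=1$ for as long as $x_\beta=0$.
Acceptance prevents this from lasting forever, so $\psi$ holds at $t$.
\end{proof}

\section{The syntax and semantics of robust linear temporal logic}
\label{sec:rltl}

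The definitions in this section are those of~\cite{TN16,APNT22}. Formulae of rLTL
are built from $\P$ with $\neg$, $\land$, $\lor$, and the robust operators
$\rimplies$ (implication), $\rnext$ (next), $\reventu$ (eventually), $\ralways$
(always), $\runtil$ (until), and $\rrelease$ (release). The truth values are the
nondecreasing strings of four bits:
\[
  \B_5=\{0000\prec0001\prec0011\prec0111\prec1111\}.
\]
For $a,b\in\B_5$, let $a\to b$ be $1111$ if $a\preceq b$, and $b$ otherwise.

\begin{definition}[rLTL semantics]
\label{def:semantics}
The value $V(\sigma,\varphi)\in\B_5$, with bits $V_j(\sigma,\varphi)$ for
$j\in\{1,2,3,4\}$, is defined by recursion on $\varphi$:
\begin{itemize}
\item $V(\sigma,p)$ is $1111$ if $p\in\sigma(0)$, and $0000$ otherwise.
\item The connectives $\land$, $\lor$, $\rimplies$ act on values as $\min$,
  $\max$, $\to$. Negation reads only the first bit:
  $V_j(\sigma,\neg\alpha)=1-V_1(\sigma,\alpha)$.
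\item Next, eventually, and until act on each bit as in LTL:
  \begin{gather*}
    V_j(\sigma,\rnext\beta)=V_j(\sigma_{1..},\beta),\qquad
    V_j(\sigma,\reventu\beta)=\sup_{t}V_j(\sigma_{t..},\beta),\\
    V_j(\sigma,\alpha\runtil\beta)=
    \sup_t\min\Big\{V_j(\sigma_{t..},\beta),\ \inf_{s<t}V_j(\sigma_{s..},\alpha)\Big\}.
  \end{gather*}
\item With $m_j(t)=\max\{V_j(\sigma_{t..},\beta),\ \sup_{s<t}V_j(\sigma_{s..},\alpha)\}$:
  \begin{equation}
  \label{eq:releasesem}
    V(\sigma,\alpha\rrelease\beta)=\Big(\inf_t m_1(t),\ \liminf_t m_2(t),\
    \limsup_t m_3(t),\ \sup_t m_4(t)\Big).
  \end{equation}
  The same expression with $m_j(t)=V_j(\sigma_{t..},\beta)$ defines
  $V(\sigma,\ralways\beta)$.
\end{itemize}
\end{definition}

Every clause preserves $V_1\le V_2\le V_3\le V_4$. Since $\ralways\beta$ behaves
as a release whose left operand is false, we call both $\alpha\rrelease\beta$ and
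$\ralways\beta$ \emph{release formulae}.

\begin{problem}[rLTL model-checking]
\label{prob:mc}
For a GBA $\G$, an rLTL formula $\varphi$, and $b\in\B_5$, decide whether every
$\sigma\in L(\G)$ satisfies $V(\sigma,\varphi)\succeq b$.
\end{problem}

\section{Efficient model-checking within the fragment}
\label{sec:fragment}

\subsection{Main results}

\begin{definition}[The fragments of~\cite{APNT22}]
The set $\frag$ consists of the rLTL formulae in which no antecedent of an
implication contains $\ralways$ or $\rrelease$. The set $\bigfrag$ consists of
these formulae and of all $\alpha\rimplies\beta$ with $\alpha,\beta\in\frag$.
\end{definition}

\begin{definition}[Mixed subformulae]
A subformula of $\varphi$ is \emph{mixed} if it contains $\ralways$ or
$\rrelease$, has an occurrence in $\varphi$ under a negation, and has another
occurrence under no negation. We denote by $\mu(\varphi)$ the number of mixed
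formulae, and by $\kappa(\varphi)$ the number of release formulae, in
$\cl(\varphi)$.
\end{definition}

\begin{theorem}
\label{thm:main}
For every $\varphi\in\bigfrag$, four LTL model-checking steps solve
Problem~\ref{prob:mc} for all $b\in\B_5$ simultaneously. Each uses a GBA whose
number of states is at most:
\begin{equation}
\label{eq:main}
  2^{|\varphi|-\kappa(\varphi)}\,3^{\kappa(\varphi)}\,(3/2)^{\mu(\varphi)}
  \;\le\; 2^{\|\varphi\|-\kappa(\varphi)}\,3^{\kappa(\varphi)} .
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side is the bound of~\cite[Theorem~6.1]{APNT22} with length counted
by occurrences. It can only grow if $\kappa$ is counted by occurrences as well.
The left-hand side is that bound with length counted by distinct subformulae
whenever $\mu(\varphi)=0$, however often subformulae are repeated.
\end{remark}

The proof has two steps: (1) we describe the value of $\varphi$ by four LTL
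formulae; and (2) we count their types.

\subsection{Translating the four bits}
\label{subsec:translation}

For an rLTL formula $\psi$ and $j\in\{1,2,3,4\}$, define the LTL formula $\psi_j$
as follows. Let $p_j=p$ and $(\neg\alpha)_j=\neg\alpha_1$. For the operators
$\land$, $\lor$, $\rimplies$, $\rnext$, $\reventu$, and $\runtil$, apply the LTL
counterpart to the $j$-th translations of the operands; for example,
$(\alpha\rimplies\beta)_j$ is $\alpha_j\Rightarrow\beta_j$. For
$\psi=\alpha\rrelease\beta$, put $\gamma_j=\alpha_j\lor\beta_j$ and:
\begin{equation}
\label{eq:translation}
  \psi_1=\alpha_1\release\beta_1,\quad
  \psi_2=\eventu(\alpha_2\release\gamma_2),\quad
  \psi_3=\alpha_3\release\eventu\gamma_3,\quad
  \psi_4=\eventu\gamma_4 .
\end{equation}
For $\psi=\ralways\beta$, use~\eqref{eq:translation} with $\alpha_j=\false$. If
$\psi$ contains neither $\ralways$ nor $\rrelease$, then $\psi_1,\dots,\psi_4$ are
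one and the same formula.

\begin{lemma}
\label{lem:translation}
For every word $\sigma$ and every $j$:
\begin{align}
  V_j(\sigma,\psi)&=W(\sigma,\psi_j) &&\text{if }\psi\in\frag,
  \label{eq:inner}\\
  V_j(\sigma,\varphi)&=\min_{i\ge j}W(\sigma,\varphi_i) &&\text{if }\varphi\in\bigfrag.
  \label{eq:outer}
\end{align}
\end{lemma}

\begin{proof}
We prove~\eqref{eq:inner} by induction. Only implications and the bits $j\ge2$ of
release formulae do not follow directly from Definition~\ref{def:semantics}.

1) Let $\psi$ be a release formula and $j\ge2$. Suppose that $\alpha_j$ holds at
some position $s$. Then $m_j(t)=1$ for $t>s$, so $V_j(\sigma,\psi)=1$. Moreover,
$\alpha_j\release\gamma_j$ holds at $s$ and $\eventu\gamma_j$ holds at
$0,\dots,s$, so $W(\sigma,\psi_j)=1$. If instead $\alpha_j$ never holds, then
$m_j(t)=W(\sigma_{t..},\beta_j)$, and $\alpha_j\release(\cdot)$ acts along
$\sigma$ as $\always$. Hence $\psi_j$ reduces to $\eventu\always\beta_2$,
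$\always\eventu\beta_3$, or $\eventu\beta_4$, as~\eqref{eq:releasesem} requires.

2) For all $a,b\in\B_5$ we have:
\begin{equation}
\label{eq:implication}
  (a\to b)_j=\min_{i\ge j}\,(a_i\Rightarrow b_i).
\end{equation}
Indeed, both sides are $1$ if $a\preceq b$ or $b_j=1$. Otherwise the left side is
$0$, and so is the right, since $a$ has a $1$ where $b$ has its last $0$. For
$\psi=\alpha\rimplies\beta$ in $\frag$, the translations of $\alpha$ coincide, so
$a=V(\sigma,\alpha)$ has four equal bits. The bits of $b=V(\sigma,\beta)$ are
nondecreasing, so the minimum is attained at $i=j$. This proves~\eqref{eq:inner}.

For $\varphi\in\frag$, equation~\eqref{eq:outer} follows from~\eqref{eq:inner}
because bits are nondecreasing. For $\varphi=\alpha\rimplies\beta$ with
$\alpha,\beta\in\frag$, it follows from~\eqref{eq:inner}
and~\eqref{eq:implication}.
\end{proof}

\subsection{Complexity bounds from chains}
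\label{subsec:chains}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:outer}, the $j$-th bit of $\varphi$ equals $1$ throughout $L(\G)$
exactly when all words of $\G$ satisfy $\varphi_j,\dots,\varphi_4$. It is
therefore enough to model-check $\varphi_1,\dots,\varphi_4$. Fix $j$. To each
$\psi\in\cl(\varphi)$ we attach the set $C_\psi$ consisting of:
\begin{itemize}
\item $\psi_1$, if $\psi$ has an occurrence under a negation;
\item $\psi_j$, if $\psi$ has an occurrence under no negation; and
\item $\alpha_2\release\gamma_2$ when $j=2$, or $\eventu\gamma_3$ when $j=3$, if
  $\psi$ is a release formula as in~\eqref{eq:translation}.
\end{itemize}
In forming $\varphi_j$, an occurrence receives the index $1$ if it lies under a
negation, and the index $j$ otherwise. Hence every subformula of $\varphi_j$ is a
member of some $C_\psi$, a constant, or a disjunction of two such formulae. The
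truth values on the sets $C_\psi$ thus determine the type of a word.

Each $C_\psi$ is a chain under $\models$. If $\psi\notin\frag$, then $\psi$ is the
outermost implication and $C_\psi$ has one member. Otherwise
$\psi_1\models\psi_j$ by~\eqref{eq:inner}, and for a release formula:
\[
  \psi_1\models\alpha_2\release\gamma_2\models\psi_2,
  \qquad
  \psi_1\models\psi_3\models\eventu\gamma_3 .
\]
Here the first relation holds because $\release$ is monotone,
$\alpha_1\models\alpha_2$, and $\beta_1\models\beta_2\models\gamma_2$. The second
and fourth are instances of $\chi\models\eventu\chi$ and
$\chi'\release\chi\models\chi$.

On any word, the truth values along a chain read $0\cdots01\cdots1$, which leaves
$\card(C_\psi)+1$ patterns. Let $e_\psi\in\{0,1,2\}$ count how many of the two
properties ``release formula'' and ``mixed'' $\psi$ has. Since $\psi_1$ and
$\psi_j$ are distinct members of $C_\psi$ only if $\psi$ is mixed,
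$\card(C_\psi)\le1+e_\psi$. Each choice of one pattern per chain yields a vector in
$\B^{\cl(\varphi_j)}$, where a formula that lies in several chains is read from a
fixed one. The set $Q$ of these vectors contains all types, and:
\[
  \card(Q)\le\prod_{\psi\in\cl(\varphi)}(2+e_\psi)
  \le\prod_{\psi\in\cl(\varphi)}2\,(3/2)^{e_\psi}
  =2^{|\varphi|}(3/2)^{\kappa(\varphi)+\mu(\varphi)} .
\]
This is the left-hand side of~\eqref{eq:main}, and Lemma~\ref{lem:tableau}
supplies the automaton. Finally, a mixed subformula occurs at least twice, so
$|\varphi|+\mu(\varphi)\le\|\varphi\|$, which gives the inequality
in~\eqref{eq:main}.
\end{proof}

\begin{remark}
The chains and their order are read from the syntax of $\varphi$. The states can
therefore be listed directly, with no satisfiability test and without first
building a larger automaton.
\end{remark}

\section{Case study: the cost of mixed subformulae}
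\label{sec:case}

This section is not needed for Theorem~\ref{thm:main}. Its purpose is to show that
the factor $(3/2)^{\mu(\varphi)}$ is unavoidable. The idea is that a mixed
subformula is tested on two different bits, so an automaton may have to keep three
of its values apart. For $n\ge1$ and $\P=\{p,q,r_0,r_1,r_2\}$, let:
\begin{gather*}
  \theta=q\lor(p\land\ralways p),\qquad \eta=\rnext^{n}\theta,\\
  \varphi^{(n)}=\reventu\Big(\big((r_0\land\eta)\lor(r_1\land\neg\neg\eta)\big)
  \lor(r_2\land\neg\eta)\Big).
\end{gather*}
This formula has no implications, so it belongs to $\frag$. We have
$|\theta|=5$, $|\eta|=n+5$, $|\varphi^{(n)}|=n+16$, and $\kappa(\varphi^{(n)})=1$.
The mixed subformulae are $\neg\eta$ and the non-atomic subformulae of $\eta$, so
$\mu(\varphi^{(n)})=n+4$.

\begin{proposition}
\label{prop:lower}
Let $\A_1,\dots,\A_k$ be GBAs such that, as $\G$ varies, the answer to
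Problem~\ref{prob:mc} for $\varphi^{(n)}$ and $b=0001$ depends only on which of the
sets $L(\G)\cap L(\A_i)$ are empty. Then $\A_1,\dots,\A_k$ have at least $3^n$
states in total.
\end{proposition}

\begin{proof}
Call a word \emph{bad} if $\varphi^{(n)}$ has value $0000$ on it, and \emph{good}
otherwise. Let $\ell_0=\emptyset$, $\ell_1=\{p\}$, $\ell_2=\{q\}$, and for
$u,v\in\{0,1,2\}^n$ define:
\[
  \sigma^{u,v}=\{r_{u_1}\}\cdots\{r_{u_n}\}\;\ell_{v_1}\cdots\ell_{v_n}\;\emptyset^\omega .
\]
At the $i$-th letter, $1\le i\le n$, the value of $\eta$ is $0000$, $0001$, or
$1111$ according as $v_i$ is $0$, $1$, or $2$. Hence $\sigma^{u,v}$ is bad exactly
when every pair $(u_i,v_i)$ is one of $(0,0)$, $(1,0)$, $(1,1)$, $(2,2)$. In
particular, $\sigma^{u,u}$ is bad, and if $\sigma^{u,v}$ is bad then $v\le u$
coordinatewise.

The set $L$ of good words is the language of a GBA, by
Lemmas~\ref{lem:translation} and~\ref{lem:tableau}. So is $L\cup\{\sigma^{u,u}\}$,
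as $\sigma^{u,u}$ is ultimately periodic. These two systems receive different
answers. Therefore some $\A_i$ accepts $\sigma^{u,u}$ and no good word. Assign to
$u$ such an automaton, together with the state reached after $n$ letters in a run
that accepts $\sigma^{u,u}$.

Suppose that $u$ and $v$ are assigned the same automaton and state. Exchanging the
tails of the two runs shows that this automaton accepts $\sigma^{u,v}$ and
$\sigma^{v,u}$. Both words are then bad, so $v\le u\le v$. The assignment is thus
injective on $\{0,1,2\}^n$.
\end{proof}

A procedure with at most four model-checking steps draws on at most $15$ automata
for a given formula, even if each step is chosen according to the outcomes of the
earlier ones. For $\varphi^{(n)}$, one of them must have at least $3^n/15$ states.
Read with distinct subformulae, \cite[Theorem~6.1]{APNT22} would give
$\bigO(2^n)$, so it is false in that reading. The left-hand side
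of~\eqref{eq:main} equals $2^{11}3^{n+5}$ and is tight on this family up to a
constant factor. In particular, $3/2$ cannot be replaced by a smaller number.

\section{Conclusion}
\label{sec:conclusion}

Once robust release is written in the same shape as robust always, the ordinary
LTL tableau suffices for efficient model-checking in the fragment
of~\cite{APNT22}. Each subformula contributes one chain, and a state is a choice
of one cut in each chain. This gives $2^{n-\kappa}3^{\kappa}$ states when $n$
counts occurrences of subformulae. When $n$ counts distinct subformulae, each
mixed subformula costs a further factor of at most $3/2$, and no smaller constant
would do.

\end{document}
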